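# ALMOST EXACT LOWER BOUNDS OF ALMOST LINEAR SIZE FOR FACILITY LOCATION WITH FEW USER RANKINGS AND ZERO FIXED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear programming bounds for the uncapacitated facility location problem with user preferences. The duality gap of the standard reformulation is known to tend to 1 as the number $m$ of facilities grows, even for two users and zero fixed costs. We show that the row selection bound fails in the same way for three users. Our main result is a new reformulation for any fixed number $n$ of users, or of distinct rankings, and zero fixed costs. It has $m^{1+o(1)}$ variables and constraints, its constraints do not depend on the costs, and its duality gap tends to 0 uniformly over all strict preferences and nonnegative transportation costs. The exponent 1 is optimal. In contrast, for suitable preferences, $m^{\Omega(n)}$ inequalities are needed by every cost-independent relaxation that is exact, or that has gap at most $1/26$ in the presence of fixed costs.

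**Key words.** Facility location, user preferences, duality gap, extended formulation, assortment optimization.

## 1 Introduction

A company that opens facilities often cannot tell its users where to go. It moves first and selects the sites. Each user then visits the open site that he ranks highest, and the company bears the cost of this choice. This bilevel model goes back to Hanjoul and Peeters [7] and is called the Uncapacitated Facility Location Problem with User Preferences (UFLPUP). Its revenue version without fixed costs is assortment optimization under a ranking-based choice model [1, 3].

Exact methods need a linear program that is both small and strong. Hansen, Kochetov and Mladenović [8] exposed the conflict between these demands. Their reformulation has $O(nm)$ constraints for $m$ facilities and $n$ users and dominates three earlier ones. Yet its duality gap tends to 1 with $m$, already for two users and zero fixed costs. A reduction to the row selection problem closes the gap on their example, at the price of $O(n^2m)$ constraints. Further valid inequalities were developed in [4, 18, 19] and, for the revenue version, in [12, 15]. For fixed $n$ one can also list all feasible assignments, which gives an exact program of size $O(m^n)$. We know of no earlier formulation that guarantees a small gap with an exponent of $m$ independent of $n$.

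In this paper we show that the conflict disappears in the setting of that example. For fixed $n$ and zero fixed costs we construct one linear system of size $m^{1+o(1)}$, independent of the costs, whose gap tends to 0 for all nonnegative transportation costs. The same holds for the revenue version. Both the small error and the absence of fixed costs are necessary: if either is given up, the exponent must grow linearly with $n$. The results are asymptotic, and the hidden factors are too large for direct computation.

The new system sees only about $\log m$ bits of a solution at a time, roughly the choice of one user. In addition it sees a short fingerprint of the choices of all users. We prove that this information is almost always enough to certify the cost.

Several tools are borrowed. The consistency equations follow Sherali and Adams [17]. The link between formulations and communication protocols comes from [20, 5] and was used for approximation in [2]. Hash functions appear in extended formulations in [10], and testing equality modulo a random prime is classical [11]. Lemma 5.1 rests on the propagation method for max-closed constraints [9], and Step 3 of Section 6 uses the halving rule [14].

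Section 2 states the problem. Section 3 examines the known reformulations and introduces the new one. The results on its duality gap are given in Section 4 and proved in Sections 5 and 6. Section 7 contains the impossibility results.

## 2 Problem formulation

Let $I$ be a set of $m\ge4$ facilities and $J$ a set of $n\ge2$ users. We have fixed costs $f_i\ge0$ and transportation costs $c_{ij}\ge0$. Preferences are strict, and $d_{ij}\in\{0,\dots,m-1\}$ is the rank of facility $i$ for user $j$, rank 0 being the best. Users with the same ranking can be merged by adding their costs. So $n$ may be read as the number of distinct rankings. Logarithms are binary.

For a nonempty set $S\subseteq I$ put $r_j(S)=\min_{i\in S}d_{ij}$. Let $y(S)$ be the incidence vector of $S$. Let $x_{ij}(S)=1$ if $d_{ij}=r_j(S)$, and $x_{ij}(S)=0$ otherwise. UFLPUP asks for the minimum $F^*$ of

$$F(S)=\sum_{i\in I}f_iy_i(S)+\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}(S). \tag{1}$$

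If $d_{ij}=a$, we write $c_j(a)=c_{ij}$ and $\beta_{jk}(a)=d_{ik}$. A vector $r\in\{0,\dots,m-1\}^J$ equals $r(S)$ for some $S$ if and only if

$$r_k\le\beta_{jk}(r_j),\qquad j,k\in J,\ j\ne k. \tag{2}$$

Indeed, (2) says that no user prefers the choice of another user to his own. If it holds, we take for $S$ the set of chosen facilities.

A *relaxation* is a system of linear equations and inequalities in $x$, $y$ and additional variables such that every point $(x(S),y(S))$ extends to a solution. It may depend on the preferences but not on the costs. Minimizing $\sum f_iy_i+\sum c_{ij}x_{ij}$ over it gives a lower bound $LB$. The *duality gap* is at most $\varepsilon$ if $LB\ge(1-\varepsilon)F^*$.

## 3 Reformulations

The reformulation of [8] consists of the constraints

$$\sum_{i\in I}x_{ij}=1,\qquad 0\le x_{ij}\le y_i\le1, \tag{3}$$

$$y_i\le\sum_{i':\,d_{i'j}\le d_{ij}}x_{i'j},\qquad i\in I;\ j\in J, \tag{4}$$

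with $y$ binary. Call $H\subseteq I$ a *top set* of user $k$ if he prefers every facility in $H$ to every facility outside it. For such a set the following two-user inequality is valid:

$$\sum_{i\in H}x_{ij}\le\sum_{i\in H}x_{ik}. \tag{5}$$

We first show that inequalities on small groups of users cannot control the gap.

**Theorem 3.1** For all $n\ge3$ and $q\ge2$ there is an instance with $m=nq$, $f=0$ and $F^*=1$ that has a point $x$ of cost $1/q$ satisfying every valid linear inequality in the assignment variables of at most $n-1$ users. On this instance the bound from (3)–(4) and the row selection bound of [8] are at most $1/q$.

**Proof.** Number the facilities and users from 0. The *class* of a facility is its residue modulo $n$. User $j$ ranks the classes $j$ and $j+1\pmod n$ first, merged in increasing order. His cost is 1 on class $j+1$ and 0 elsewhere. The smallest open facility $i$ is chosen by user $i-1\pmod n$ at cost 1, and a single facility costs exactly 1. Hence $F^*=1$.

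Let $x$ spread user $j\le n-2$ uniformly over class $j$, and user $n-1$ uniformly over $\{0,n-1,2n-1,\dots,(q-1)n-1\}$. Its cost is $1/q$. Omit any user $h$ and consider the $q$ sets

$$\{tn+h+1,\dots,tn+h+n-1\},\qquad 0\le t\le q-2,$$

$$\{0\}\cup\{j:0\le j<h\}\cup\{(q-1)n+j: h<j\le n-2\}.$$

In each of them every user $j\ne h$ chooses the facility of class $j$, except that in the last set user $n-1$ chooses 0. So $x$ agrees with the average of these $q$ solutions on all users other than $h$.

In particular (5) holds, and $y_i=\max_jx_{ij}$ satisfies (3)–(4). In the row selection program [8, (19)–(22)] every nonconstant term corresponds to a top set $H$ of some user $k$. For a negative term, set its variable $t$ to the right-hand side of (5). For a positive term, use the column $(x_{ik})_{i\in I}$. By (5) this solution is feasible, and all users with top set $H$ put the same mass on $H$. So the resulting value is $\sum c_{ij}x_{ij}=1/q$. □

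We now describe the new reformulation. For $0<\varepsilon<1$ put

$$b=\lceil(\log m)^{1/3}\rceil,\qquad K=2^b,\qquad D=\lceil(\log m)/b\rceil,$$

$$L=\lceil 2n^2/\varepsilon\rceil^n,\qquad M=(nL)^n,\qquad P=\lceil8n^3D^3bM/\varepsilon\rceil,$$

$$\Lambda=D+2+n^2\bigl(2+\lceil\log(nKM)\rceil\bigr).$$

We write ranks with $D$ digits in base $K$, leading digit first. Let $r_{je}$ denote digit $e$ of $r_j$. A *test* is one of the following functions of $r=r(S)$:

- a *sum* $\sum_{j\in U}r_{je}$, where $\emptyset\ne U\subseteq J$, with values in $\{0,\dots,|U|(K-1)\}$ (single digits count as sums);
- a *residue* $r_{je}\bmod p$, where $p$ is one of the first $P$ primes, with values in $\{0,\dots,p-1\}$;
- a *label* $\lambda_{jk}\in\{1,\dots,D+1\}$, $j\ne k$, which is the first position where $r_k$ and $\beta_{jk}(r_j)$ differ, or $D+1$ if they are equal.

A *pattern* $\alpha$ assigns values to some of the tests. It is *short* if it contains at most $\Lambda$ sums, at most one label, and at most one residue of each digit. It is *consistent* if it obeys three rules.

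- **(R1)** If $\alpha$ contains a sum or a residue together with all digits on which it depends, then their values agree.
- **(R2)** If $\alpha$ contains all digits of user $j$, then they form a number $a<m$.
- **(R3)** Suppose that, in addition, $\alpha$ contains $\lambda_{jk}=\lambda$ and a digit $r_{ke}$ with $e\le\lambda$. Then this digit equals digit $e$ of $\beta_{jk}(a)$ if $e<\lambda$, and is smaller than it if $e=\lambda$.

Let $\alpha(i,j)$ be the pattern that assigns the digits of $d_{ij}$ to the digits of user $j$. We introduce a variable $u_\alpha$ for each short pattern and add to (3)–(4) the constraints

$$u_\emptyset=1,\qquad u_\alpha\ge0,\qquad u_\alpha=0\ \text{ for inconsistent }\alpha, \tag{6}$$

$$u_\alpha=\sum_v u_{\alpha\cup\{t=v\}}, \tag{7}$$

$$x_{ij}=u_{\alpha(i,j)},\qquad i\in I;\ j\in J. \tag{8}$$

Equation (7) is imposed for every test $t$ outside $\alpha$ whose addition leaves $\alpha$ short, and $v$ runs over the values of $t$. We denote the system (3), (4), (6)–(8) by $Q_\varepsilon$.

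**Theorem 3.2** The system $Q_\varepsilon$ is a relaxation. Its number of variables, constraints and nonzero coefficients is at most

$$m\cdot2^{O\left(n^2\Gamma^2(\log m)^{2/3}\right)},\qquad\text{where }\ \Gamma=n^2\log(2n/\varepsilon)+\log\log m.$$

This is $m^{1+o(1)}$ if $n$ and $\log(1/\varepsilon)$ are at most $(\log m)^{1/30}$.

**Proof.** Given $S$, put $u_\alpha=1$ if $\alpha$ agrees with the test values of $r(S)$, and $u_\alpha=0$ otherwise. Rule (R3) follows from (2). The other conditions are immediate.

There are at most $2^nD$ sums, each with at most $nK$ values. We have $\log P=O(\Gamma)$ and $\Lambda=D+O(n^2(b+\Gamma))$, and the first $P$ primes are at most $P^{O(1)}$. So the logarithm of the number of short patterns is at most

$$\Lambda\,(b+O(\Gamma))+O(nD\Gamma)\le\log m+O\bigl(nD\Gamma+n^2(b+\Gamma)^2\bigr).$$

Both $D$ and $b^2$ are $O((\log m)^{2/3})$. Finally, there are $2^{O(\Gamma)}$ tests, each with at most $2^{b+O(\Gamma)}$ values, so the equations (7) obey a bound of the same form. □

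## 4 Duality gap

The following theorem is our main result.

**Theorem 4.1** Let $f=0$. For all strict preferences and all $c\ge0$, the duality gap of $Q_\varepsilon$ is at most $\varepsilon$. In particular, for fixed $n$ and $\varepsilon=2^{-(\log m)^{1/30}}$ we obtain a relaxation of size $m^{1+o(1)}$ whose gap tends to 0.

We derive it from an additive estimate, which is proved in Sections 5 and 6.

**Theorem 4.2** Let $f=0$ and $0\le c_{ij}\le1$. Every solution of $Q_\varepsilon$ satisfies $\sum c_{ij}x_{ij}\ge F^*-\varepsilon$.

**Proof of Theorem 4.1.** We may assume $F^*>0$. Put $c'_{ij}=\min\{1,c_{ij}/F^*\}$. A set $S$ either uses an entry $c'_{ij}=1$ or has new cost $F(S)/F^*$. So the new optimum is at least 1, and Theorem 4.2 gives $\sum c_{ij}x_{ij}\ge F^*\sum c'_{ij}x_{ij}\ge(1-\varepsilon)F^*$. □

**Corollary 4.1** For revenues $\pi_{ij}\ge0$ let $\Pi^*=\max_S\sum\pi_{ij}x_{ij}(S)$. The maximum of $\sum\pi_{ij}x_{ij}$ over $Q_\varepsilon$ is at most $(1+\varepsilon)\Pi^*$.

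**Proof.** We may assume that the largest revenue $\bar\pi$ is positive. Theorem 4.2 with $c_{ij}=1-\pi_{ij}/\bar\pi$ bounds the maximum by $\Pi^*+\varepsilon\bar\pi$. Opening one facility shows that $\bar\pi\le\Pi^*$. □

This covers unconstrained assortment optimization with $n$ rankings. The no-purchase option is treated as a facility, and each user gives zero revenue to it and to everything he ranks below it.

**Corollary 4.2** For arbitrary $f\ge0$ and $c\ge0$ the system $Q_\varepsilon$ gives $LB\ge(1-\varepsilon)F^*/n$.

**Proof.** By (3) the objective is at least $\sum(c_{ij}+f_i/n)x_{ij}$. With these transportation costs and no fixed costs, a set $S$ without unused facilities costs at least $F(S)/n$. Apply Theorem 4.1. □

## 5 Elimination orders

In this section and the next we assume $f=0$ and $0\le c_{ij}\le1$, and we put $\eta=\varepsilon/(2n)$. We first replace the costs by functions that depend only on comparisons between the ranks of different users.

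Let $\Omega=J\times\{0,\dots,K^D-1\}$ and $R=\{0,\dots,K^D-1\}^J$. An *interleaving* is a linear order on a subset of $\Omega$ in which $(j,a)$ precedes $(j,a')$ whenever $a<a'$.

**Lemma 5.1** Let $\theta\in\mathbb R^J$ satisfy $\sum_j\theta_j\le F^*$. There is an interleaving $\prec_\theta$ of $\Omega$ with the following property: if $a<m$ and $c_j(a)<\theta_j$, then $(k,\beta_{jk}(a))\prec_\theta(j,a)$ for some $k\ne j$.

**Proof.** We list the pairs one at a time. We keep pointers $s_j$, initially 0, so that the listed pairs are the $(j,a)$ with $a<s_j$.

Suppose that all $s_j<m$. If $c_j(s_j)\ge\theta_j$ for some $j$, select this $j$. Otherwise $\sum_jc_j(s_j)<F^*$, so $s$ violates (2), and we select $j$ such that $s_k>\beta_{jk}(s_j)$ for some $k\ne j$. In both cases list $(j,s_j)$ and increase $s_j$ by one. The listed pair has the required property.

When some $s_k$ reaches $m$, append the remaining pairs by increasing second coordinate. A remaining pair $(j,a)$ with $a<m$ has $j\ne k$ and follows all $(k,a')$ with $a'<m$. □

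Let $\Theta$ be the set of vectors $\theta$ whose coordinates are positive multiples of $\eta$ with sum at most $F^*$. Since $F^*\le n$, we have $|\Theta|\le L$. For $r\in R$ we say that user $j$ is *first under* $\theta$ if $(j,r_j)\prec_\theta(k,r_k)$ for all $k\ne j$. Define

$$g_j(r)=\max\bigl(\{0\}\cup\{\theta_j:\theta\in\Theta,\ j\text{ is first under }\theta\}\bigr).$$

Note that $0\le g_j\le n$.

**Lemma 5.2** Let $r\in R$.

(i) We have $\sum_jg_j(r)\ge F^*-n\eta$.

(ii) If $r_j<m$ and $r_k\le\beta_{jk}(r_j)$ for all $k\ne j$, then $g_j(r)\le c_j(r_j)$.

**Proof.** If (i) fails, the vector $\theta=(g_j(r)+\eta)_{j\in J}$ belongs to $\Theta$. The user $j$ who is first under it has $g_j(r)\ge g_j(r)+\eta$, which is impossible.

If (ii) fails, then $j$ is first under some $\theta$ with $c_j(r_j)<\theta_j$. Lemma 5.1 gives $k\ne j$ with $(k,r_k)\preceq_\theta(k,\beta_{jk}(r_j))\prec_\theta(j,r_j)$, a contradiction. □

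A *box* is a product $B=\prod_kB_k\subseteq R$ in which each $B_k$ consists of all numbers with a given prefix of digits. The prefix may have any length from 0 to $D$.

The comparisons that $B$ leaves undecided form a multigraph $G(B)$ on $J$. For each $\theta\in\Theta$ it has an edge $kk'$ marked $\theta$, unless one of the sets $\{k\}\times B_k$ and $\{k'\}\times B_{k'}$ entirely precedes the other in $\prec_\theta$. If $B'\subseteq B$, then $G(B')\subseteq G(B)$. If $U$ is a component of $G(B)$ and $j\in U$, then the restriction of $g_j$ to $B$ depends only on the coordinates in $U$.

The next lemma says that the next digits of a component are almost determined by their sum, unless the component can be split.

**Lemma 5.3** Let $1\le\ell\le D$, and let $U$ be a component of $G(B)$ whose users have prefixes of length at least $\ell-1$. There are a set $Z\subseteq\{0,\dots,K-1\}^U$ and sets $A_k\subseteq B_k$ with $|A_k|\le nKM$, $k\in U$, that have the following properties.

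(i) For $z\in Z$, each $z_k$ is digit $\ell$ of some element of $B_k$. At most $M$ vectors of $Z$ have the same coordinate sum.

(ii) Let $B'\subseteq B$ be a box in which every $k\in U$ has a prefix of length at least $\ell$, and $B'_k$ is a singleton or is disjoint from $A_k$. If the vector of $\ell$-th digits of these prefixes is not in $Z$, then $U$ is not connected in $G(B')$.

**Proof.** By Cayley's formula, $U$ has at most $(nL)^n=M$ spanning trees in $G(B)$. Fix one of them, $T$. There is an interleaving $<_T$ of $\{(k,a):k\in U,\ a\in B_k\}$ that agrees with $\prec_\theta$ on the users $k,k'$ for every edge $kk'$ of $T$ marked $\theta$. To build it, add the users one leaf at a time. When $k'$ is attached to $k$, insert the pairs of $k'$, in increasing order, into those gaps among the pairs of $k$ that $\prec_\theta$ prescribes.

For an element $\omega$ of this order, let $z_k(\omega)$ be digit $\ell$ of the least $a\in B_k$ with $(k,a)\ge_T\omega$. If there is no such $a$, use digit $\ell$ of $\max B_k$. The elements of $B_k$ share their first $\ell-1$ digits, so $z(\omega)$ is coordinatewise nondecreasing in $\omega$. Its distinct values therefore have distinct sums, and there are at most $nK$ of them. The level sets of $z$ are intervals of $<_T$, which we call *blocks*.

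Let $Z$ consist of the values of $z$ for all trees $T$. For every tree and every block containing pairs of user $k$, put into $A_k$ the least $a$ with $(k,a)$ in that block. This gives (i) and the bound on $|A_k|$.

For (ii), fix $T$ again. Its blocks cut $B_k$ into intervals whose least elements lie in $A_k$. Hence $\{k\}\times B'_k$ lies in a single block. For $\omega=(k,a)$, the value $z_k(\omega)$ is digit $\ell$ of $a$. So if this block were the same for all $k\in U$, the digit vector of $B'$ would belong to $Z$. Thus some edge of $T$ joins two users lying in different blocks, and this edge is absent from $G(B')$. No spanning tree of $U$ survives. □

## 6 Sampling from a fractional solution

Fix a solution $(x,y,u)$ of $Q_\varepsilon$, and let $\alpha$ be a pattern with $u_\alpha>0$. To *ask* a test $t$ means to replace $\alpha$ by $\alpha\cup\{t=v\}$ with probability $u_{\alpha\cup\{t=v\}}/u_\alpha$. If $t$ is already in $\alpha$, we use its stored value. By (7) this is well defined as long as the patterns are short. By (6) every pattern reached is consistent.

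Suppose we start from the empty pattern and choose each question using the earlier answers and some independent random primes. The quotients telescope. So a run ending in $\alpha$ has probability $u_\alpha$ times the probability of its primes, whatever the order of the questions. Together with (7), this gives the following principle.

**(∗)** *If all patterns involved are short, then additional tests may be asked before or after a sequence of questions with the same joint distribution. They do not change the distribution of the other answers.*

For each user $j$ we define a separate random procedure. Its state is a pattern $\alpha$ and a box $B$, initially $\emptyset$ and $R$. To *write* a digit of user $k$ means to append it to his prefix in $B$. Writing does not change $\alpha$, and a written digit may be only a guess. Every prime is drawn independently and uniformly from the first $P$ primes. Ties are broken by a fixed rule.

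The procedure has rounds $\ell=1,\dots,D$. At the start of round $\ell$, let $U$ be the component of $j$ in $G(B)$. All its users have at least $\ell-1$ written digits. Let $U_0$ consist of those with exactly $\ell-1$. If $U_0$ is empty, the round does nothing. Otherwise take $Z$ and $A_k$ from Lemma 5.3, chosen once for each triple $(B,U,\ell)$, and proceed as follows.

**Step 1.** Ask $\sum_{k\in U_0}r_{k\ell}$. Then, for each $k\in U_0$, draw a prime $p_k$ and ask $r_{k\ell}\bmod p_k$.

**Step 2.** If some $z\in Z$ has this sum and these residues on $U_0$, take one such $z$, write $z_k$ for every $k\in U_0$, and end the round.

**Step 3.** Otherwise ask and write $r_{k\ell}$ for every $k\in U_0$. Then, for each $k\in U$, repeat the following while $|B_k|>1$ and $B_k\cap A_k\ne\emptyset$. Let $e$ be the first unwritten position of $k$, and let $w$ be the most frequent value of digit $e$ in $B_k\cap A_k$. Draw a prime $p$ and ask $r_{ke}\bmod p$. If the answer is $w\bmod p$, write $w$. If not, ask and write $r_{ke}$.

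After the round all users of $U$ have at least $\ell$ written digits. Since components only shrink, the next round can start.

**Lemma 6.1** Up to the end of round $\ell$, the pattern contains at most $\ell+\Lambda-D-2$ sums, at most one residue of each digit, and no label. In particular it stays short.

**Proof.** We argue by induction along the run, so the patterns already reached are consistent. A residue is asked only for an unwritten digit, and that digit is written before another residue of it can be asked.

After Step 3, rule (R1) shows that the vector of written $\ell$-th digits matches the answers of Step 1. As Step 2 failed, this vector is not in $Z$. By Lemma 5.3(ii) the component of $j$ becomes smaller. So Step 3 is entered at most $n$ times.

A digit asked in the loop of Step 3 differs from $w$ by (R1). Writing it at least halves $|B_k\cap A_k|$. Hence one execution of Step 3 asks at most $n(2+\log(nKM))$ digits. Step 1 adds one sum per round, and the bound follows from the definition of $\Lambda$. □

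After round $D$, all users of the last set $U$ have $D$ written digits. So $j$ is isolated in $G(B)$ and $B_j$ is a singleton. Thus $g_j$ is constant on the final box. We denote this random value by $\gamma_j$.

**Lemma 6.2** We have $\sum_j\mathbb E\gamma_j\ge F^*-n\eta$.

**Proof.** For a component $U$ of $G(B)$ put $\Phi(U,B)=\min_{r\in B}\sum_{j\in U}g_j(r)$. A round depends on $j$ only through its component. So if the procedure of $j$ can reach a state $(\alpha,B)$ between two rounds, and $U$ is the component of $j$, then the procedures of all users in $U$ can reach it too. We prove by backward induction on the rounds that

$$\sum_{j\in U}\mathbb E[\gamma_j\mid\alpha,B]\ge\Phi(U,B). \tag{9}$$

After the last round this is an equality. At an earlier state, the next round produces a state $(\alpha',B')$ whose distribution is the same for all $j\in U$. The set $U$ splits into components $U_1,\dots,U_s$ of $G(B')$. On $B'$ their sums depend on disjoint sets of coordinates, so

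$$\sum_{t=1}^s\Phi(U_t,B')=\min_{r\in B'}\sum_{j\in U}g_j(r)\ge\Phi(U,B).$$

Applying the induction hypothesis to each $U_t$ and averaging gives (9). Now sum (9) over the components of $G(R)$ in the initial state. By the same separation of coordinates the right-hand sides add up to $\min_{r\in R}\sum_jg_j(r)$, and Lemma 5.2(i) applies. □

It remains to show that the guesses are reliable. Consider the procedure of $j$. Fix $k\ne j$ and a position $e$. Let $W$ consist of the $D$ digits of $j$, the digit $r_{ke}$ and the label $\lambda_{jk}$. For $0\le\ell\le D$ define a random pattern $V_\ell$ on $W$ as follows. Run $\ell$ rounds, give each written digit of $W$ its written value, and ask the other tests of $W$. Put $\Delta=D(D+1)bM/P$.

**Lemma 6.3** The total variation distance between $V_0$ and $V_D$ is at most $\Delta$.

**Proof.** Run $\ell-1$ rounds, ask the label and the unwritten digits of $W$, and then run round $\ell$. The extra questions contain at most $D-\ell+2$ sums. By Lemma 6.1 all patterns are short. By (∗) this experiment couples $V_{\ell-1}$ and $V_\ell$. They differ only if round $\ell$ writes, for some digit of $W$, a value other than the answer $v$ obtained beforehand.

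At most one prime is drawn for this digit. Suppose it is drawn in Step 1. All vectors of $Z$ agree on $U\setminus U_0$, so by Lemma 5.3(i) at most $M$ of them have the reported sum on $U_0$. These vectors and $v$ are determined before the prime is drawn. A wrong value can therefore be written only if the prime divides one of at most $M$ given nonzero integers of absolute value below $2^b$. Each of them has at most $b$ prime divisors, so the probability is at most $bM/P$. In Step 3 the same argument applies to the single integer $w-v$.

The set $W$ contains $D+1$ digits. So the distance between $V_{\ell-1}$ and $V_\ell$ is at most $(D+1)bM/P$. Summing over $\ell$ proves the lemma. □

**Proof of Theorem 4.2.** Fix $j$, and let $\hat r$ be the least point of the final box of its procedure. Thus all unwritten digits of $\hat r$ are zero. Put $c_j(a)=0$ for $a\ge m$.

The pattern $V_0$ is consistent, and by (8) its digits of user $j$ form $d_{ij}$ with probability $x_{ij}$. In $V_D$ these digits form $\hat r_j$. Hence Lemma 6.3 gives

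$$\Pr[\hat r_j\ge m]\le\Delta,\qquad \mathbb E\,c_j(\hat r_j)\le\sum_ic_{ij}x_{ij}+\Delta. \tag{10}$$

It also shows that, for each choice of $k$ and $e$, the pattern $V_D$ is inconsistent with probability at most $\Delta$.

Fix $k\ne j$ and ask $\lambda=\lambda_{jk}$ at the end of the procedure. Suppose that $\hat r_j<m$ and $\hat r_k>\beta_{jk}(\hat r_j)$. Let $e^*$ be the first position where these two numbers differ. There the digit of $\hat r_k$ is the larger one, so it is nonzero. Hence it is written, and so are all earlier digits of $k$.

Put $e=\min\{e^*,\lambda\}$. If $e=e^*$, the written digit $e$ of $k$ is larger than that of $\beta_{jk}(\hat r_j)$. If $e=\lambda<e^*$, the two digits are equal. In both cases (R3) is violated. A union bound over the $D$ possible values of $e$ gives

$$\Pr[\hat r_j<m\ \text{ and }\ \hat r_k>\beta_{jk}(\hat r_j)]\le D\Delta.$$

So the hypothesis of Lemma 5.2(ii) fails at $\hat r$ with probability at most $nD\Delta$. When it holds, $\gamma_j\le c_j(\hat r_j)$, and in any case $\gamma_j\le n$. With (10) we obtain

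$$\mathbb E\gamma_j\le\sum_ic_{ij}x_{ij}+2n^2D\Delta.$$

Summing over $j$ and using Lemma 6.2, we get

$$\sum_{i,j}c_{ij}x_{ij}\ge F^*-n\eta-2n^3D\Delta\ge F^*-\varepsilon,$$

because $n\eta=\varepsilon/2$ and $2n^3D\Delta\le4n^3D^3bM/P\le\varepsilon/2$. □

## 7 Exact reformulations and fixed costs

We use three known facts. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**(F1)** [20] Suppose a relaxation with $N$ inequalities gives $LB\ge\zeta$ for every member of a family of cost data. Then the matrix with entries $F(S)-\zeta$, indexed by the data and the sets $S$, has nonnegative rank at most $N+1$. This is linear programming duality.

**(F2)** [6, 16] There are constants $C_0,\tau>0$ such that for all large $\nu$ there is a system of $\mu=C_0\nu$ parity equations, each on three of $\nu$ Boolean variables, with the following properties. The number $\varphi(z)$ of equations violated by an assignment $z$ is always at least $\mu/4$. Moreover, some linear functional $\mathcal L$ on polynomials of degree at most $\tau\nu$ satisfies $\mathcal L(1)=1$ and $\mathcal L(\varphi)=0$, and is nonnegative on nonnegative functions of at most $\tau\nu$ variables.

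**(F3)** [13, Theorem 1.7] For $a,w\in\{0,1\}^s$ put $\chi(a,w)=a_1+w_1+\sum_ta_tw_t\bmod2$. There are constants $C_1,C_2>0$ with the following property. Let $\psi\ge0$ be a function on $\{0,1\}^\nu$ with mean 1. Let $d$ be the least integer such that $\psi+1/\nu$ is a sum of nonnegative functions of at most $d$ variables each. If $s\ge C_1\log\nu$, then the matrix with entries $\psi\bigl((\chi(a^v,w^v))_{v=1}^\nu\bigr)$, indexed by the tuples $(a^v)$ and $(w^v)$, has nonnegative rank at least $2^{C_2s(d-8\deg\psi)}$.

Fact (F1) shows that the exponent in Theorem 4.1 is optimal. Take the $m$ cost matrices with a single nonzero entry, equal to 1, in the column of one given user. Each has $F^*=0$, and on the sets $S=\{i\}$ they give the identity matrix. So the guarantee $LB\ge(1-\varepsilon)F^*$ requires at least $m-1$ inequalities.

**Theorem 7.1** There is a constant $\kappa>0$ such that for infinitely many $n$, and for each of them infinitely many $m$, there are preferences with the following property. A relaxation has at least $m^{\kappa n}$ inequalities if

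(a) it has zero gap for $f=0$ and all $c\ge0$, or

(b) it has gap at most $1/26$ for all $f\ge0$ and $c\ge0$.

**Proof.** Take the system of (F2), and let $\delta_v$ be the number of equations containing the variable $v$. Identify $\{0,1\}^s$ with the *values* $0,\dots,2^s-1$. Each variable has one facility for every value. Each equation $E$ has one facility for every triple of values $(a^v)_{v\in E}$. Thus $m=\nu2^s+\mu2^{3s}$. There are $n=7\mu+2\nu$ users of three kinds.

1. Each equation $E$ has one user who ranks the facilities of $E$ first.
2. Each pair $(v,E)$ with $v\in E$ has two users who rank the facilities of $v$ and $E$ first. One orders them by increasing value at $v$, and the other by decreasing value. For equal values the facility of $v$ comes first.
3. Each variable $v$ has two users who rank its facilities first, one by increasing and one by decreasing value.

The remaining preferences are arbitrary.

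The costs depend on a tuple $(w^v)$. A user of kind 1 pays 0 at those facilities of $E$ whose bits $\chi(a^v,w^v)$ satisfy $E$, and 1 elsewhere. A user of kind 2 pays 0 at the facilities of $v$, and 1 elsewhere. The other costs depend on the case.

- In case (a), $f=0$. At the facility of $v$ with value $a$, the increasing user of kind 3 pays $\delta_v(2^s-a)$ and the decreasing one pays $\delta_va$. Elsewhere both pay $\delta_v2^s$. Put $\sigma=2^s$.
- In case (b), users of kind 3 pay nothing. The facilities of $v$ have fixed cost $\delta_v$, and those of the equations are free. Put $\sigma=1$.

If we open the facilities that agree with a tuple $(a^v)$, the cost is $3\mu\sigma+\varphi(z)$, where $z_v=\chi(a^v,w^v)$.

We claim that $F^*\ge3\mu\sigma+\mu/4$. Given $S$, call $v$ *regular* if exactly one of its facilities is open. Charge to $v$ its fixed costs and its users of kind 3. If none of its facilities is open, also charge its $2\delta_v$ users of kind 2. The charge is $\delta_v\sigma$ for a regular variable and at least $\delta_v\sigma+\delta_v$ for an irregular one.

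Let $a^v$ be the open value if $v$ is regular, and arbitrary otherwise. The resulting $z$ violates at least $\mu/4$ equations. Those containing an irregular variable are covered by the excess charges. Let $E$ be any other violated equation. Either its user of kind 1 pays 1, or some open facility of $E$ differs from $a^v$ at a variable $v\in E$. In the latter case one of the two users of $(v,E)$ prefers it to the only open facility of $v$, and pays 1. These users have not been charged before. Since $\sum_v\delta_v=3\mu$, the claim follows.

In both cases we get $LB\ge3\mu\sigma+\mu/8$; in case (b) this is the identity $\frac{25}{26}\cdot\frac{13}{4}=\frac{25}{8}$. Put $\psi=(\varphi-\mu/8)/(3\mu/8)$. This function is nonnegative and has mean 1 and degree at most 3. By (F1) its matrix in (F3) has nonnegative rank at most $N+1$. Also $\mathcal L(\psi+1/\nu)=-1/3+1/\nu<0$, so $d>\tau\nu$. Hence

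$$N+1\ge2^{C_2s(\tau\nu-24)}.$$

For large $s$ we have $m\le2^{4s}$, and $n=(7C_0+2)\nu$. The theorem follows by taking $\nu$ large. □

Two questions remain open. One is the best dependence of the size on $n$ and $\varepsilon$, which would decide whether fingerprint variables can be useful in branch and bound. The other is the best ratio that relaxations of almost linear size can reach with fixed costs, where Corollary 4.2 and Theorem 7.1(b) are far apart.
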